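\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cB{\mathcal B}
\def\cC{\mathcal C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[A short proof of the turnpike property with averaged observations]{A short proof of the turnpike property for stabilizable and detectable systems with averaged observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exponential turnpike theorem of Hern\'andez, Lazar and Zamorano for parameter-dependent linear systems with averaged observations, assuming stabilizability and detectability. The energy of the distance to the steady optimum is written as the sum of two explicit quadratic forms. One satisfies a Gronwall inequality forward in time and the other backward in time, and adding the two bounds gives the theorem. The hypotheses printed in the original article need a correction, as an example with two parameter values shows. Our hypotheses hold for every system that satisfies the printed ones and for which the original conclusion is true for all data.
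\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Main results}
We first describe the problem, which is that of \cite{HLZ}. Let $(\Omega,\mathcal F,\mu)$ be a probability space with expectation $\E$, and let $H=L^2(\Omega;\R^n)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Euclidean norms are denoted by $|\cdot|$. Let $A,C:\Omega\to\R^{n\times n}$ and $B:\Omega\to\R^{n\times m}$ be bounded and measurable. Given $T>0$, $z\in\R^n$ and $x_0,\varphi_T\in H$, the time-dependent problem is
\begin{align}\label{eq:JT}
\min_{u\in L^2(0,T;\R^m)}\left\{J^T(u)=\frac12\int_0^T\Big(|u(t)|^2+|\E[Cx(t)]-z|^2\Big)dt+(x(T),\varphi_T)\right\},
\end{align}
where the same control acts on all the realizations of
\begin{align}\label{eq:state}
x_t(t,\omega)+A(\omega)x(t,\omega)=B(\omega)u(t),\qquad x(0,\omega)=x_0(\omega).
\end{align}
Its stationary counterpart is
\begin{align}\label{eq:Js}
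\min\left\{J^s(u,x)=\frac12\Big(|u|^2+|\E[Cx]-z|^2\Big)\ :\ (u,x)\in\R^m\times H,\ Ax=Bu\right\}.
\end{align}
We write $(u^T,x^T,\varphi^T)$ and $(u^s,x^s,\varphi^s)$ for the optimal control, state and adjoint state of the two problems. They are constructed in Section \ref{sec:2}. Whenever $T\to\infty$, the terminal datum $\varphi_T$ is kept fixed.

We work under the following two hypotheses.

\begin{assumption}[Detectability]\label{A1}
There are a bounded self-adjoint operator $P\geq I$ on $H$ and constants $\alpha,c>0$ such that
\begin{align*}
(Av,Pv)+c\,|\E[Cv]|^2\geq\alpha\,(v,Pv)\quad\text{for all }v\in H.
\end{align*}
\end{assumption}

\begin{assumption}[Stabilizability]\label{A2}
There are a bounded self-adjoint operator $Q\geq I$ on $H$ and constants $\alpha,c>0$ such that
\begin{align*}
(A^*v,Qv)+c\,|\E[B^*v]|^2\geq\alpha\,(v,Qv)\quad\text{for all }v\in H.
\end{align*}
\end{assumption}

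Decreasing $\alpha$ and increasing $c$ if necessary, we use the same constants in both. The result for which we offer a new proof is the \emph{exponential turnpike property}.

\begin{theorem}\label{Th:exp}
Let Assumptions \ref{A1} and \ref{A2} hold. There are constants $K,\delta>0$, independent of $T$, $z$, $x_0$ and $\varphi_T$, such that for all $T>0$ and $t\in[0,T]$,
\begin{multline}\label{eq:exp}
\|x^T(t)-x^s\|+\|\varphi^T(t)-\varphi^s\|+|u^T(t)-u^s|\\
\leq K\Big(e^{-\delta t}\|x_0-x^s\|+e^{-\delta(T-t)}\|\varphi_T-\varphi^s\|\Big).
\end{multline}
\end{theorem}

The \emph{integral turnpike property} follows, with a rate.

\begin{theorem}\label{Th:int}
Under Assumptions \ref{A1} and \ref{A2}, as $T\to\infty$,
\begin{align*}
\left\|\frac1T\int_0^Tx^T(t)\,dt-x^s\right\|+\left|\frac1T\int_0^Tu^T(t)\,dt-u^s\right|=O(1/T).
\end{align*}
\end{theorem}

These statements contain the conclusions of \cite[Theorems 1.2 and 1.1]{HLZ}. The hypotheses are not literally the same, and they cannot be. In \cite{HLZ} it is assumed that, for some bounded matrix functions $K_C,K_B$ of $\omega$, some $\alpha_C,\alpha_B>0$ and all $v\in H$,
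\begin{align}
(Av+K_C\E[K_CCv],v)&\geq\alpha_C\|v\|^2,\label{eq:HC}\\
(A^*v+K_B\E[K_BB^*v],v)&\geq\alpha_B\|v\|^2.\label{eq:HB}
\end{align}
The proofs of \cite[Lemmas 2.1 and 2.2]{HLZ} then use bounds of the form
\begin{align}\label{eq:tacit}
\|K_C\E[K_CCv]\|\leq\kappa\,|\E[Cv]|,\qquad \|K_B\E[K_BB^*v]\|\leq\kappa\,|\E[B^*v]|.
\end{align}
If \eqref{eq:tacit} is granted, \eqref{eq:HC} and Young's inequality give
\begin{align*}
(Av,v)+\frac{\kappa^2}{2\alpha_C}|\E[Cv]|^2\geq\frac{\alpha_C}{2}\|v\|^2,
\end{align*}
and \eqref{eq:HB} gives the analogous inequality for $A^*$ and $B^*$. Thus \emph{the situation treated by the proofs in \cite{HLZ} is covered by the case $P=Q=I$ of our assumptions}. The bounds \eqref{eq:tacit} hold when the feedbacks are independent of $\omega$, but not in general. The next theorem shows that the printed statement is false without some correction, and that our correction discards no system for which it is true.

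\begin{theorem}\label{Th:hyp}
\begin{enumerate}
\item[(i)] There are a system satisfying \eqref{eq:HC} and \eqref{eq:HB}, with $n=m=2$ and two parameter values, and data for which the exponential and the integral turnpike properties both fail.
\item[(ii)] Let \eqref{eq:HC} hold and let $z=0$. Suppose that there are $x^s,\varphi^s\in H$ such that, for all $x_0,\varphi_T\in L^\infty(\Omega;\R^n)$,
\begin{align}\label{eq:mid}
\|x^T(T/2)-x^s\|+\|\varphi^T(T/2)-\varphi^s\|\to0\quad\text{as }T\to\infty.
\end{align}
Then Assumptions \ref{A1} and \ref{A2} hold.
\end{enumerate}
\end{theorem}

The conclusion of \cite[Theorem 1.2]{HLZ} implies \eqref{eq:mid}. Hence, among the systems satisfying \eqref{eq:HC} and \eqref{eq:HB}, that conclusion holds for all data exactly when Theorem \ref{Th:exp} applies. Theorem \ref{Th:hyp} serves only for this comparison and is not used to prove Theorems \ref{Th:exp} and \ref{Th:int}.

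The simplifications are the following.
\begin{itemize}
\item Estimate \eqref{eq:exp} is the sum of two scalar Gronwall inequalities, each of which produces one of its two terms. There is no Riccati equation, spectral splitting, solution operator, Neumann series or iteration over time intervals.
\item No preliminary bound uniform in $T$ is needed. The unknown boundary values $\varphi^T(0)$ and $x^T(T)$ are removed by Young's inequality.
\item The lemma that gives the Gronwall inequalities also solves the stationary optimality system. This replaces the minimizing sequences of \cite{HLZ}, as well as the long-time limit used there to identify $u^s$.
\end{itemize}

\subsection{Existing literature}
The closest work is the article of Hern\'andez, Lazar and Zamorano \cite{HLZ}; a related problem with a different cost was studied in \cite{HLeZ}. The argument of \cite{HLZ} starts with the integral property, deduces from it that $u^s=-\E[B^*\varphi^s]$, and then applies the method of Gr\"une, Schaller and Schiela \cite{GSS19,GSS20}. In that method one bounds the solution operator of the optimality system with arbitrary source terms, uniformly in $T$, introduces an exponential weight, and inverts the perturbed operator by a Neumann series.

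Problem \eqref{eq:JT} is a linear-quadratic problem in $H$, and our assumptions are the Lyapunov form of exponential detectability and stabilizability (Lemma \ref{lem:feedback}). Turnpike estimates under such conditions are known, so the novelty of Theorem \ref{Th:exp} lies in its proof. Besides \cite{GSS20}, there are proofs based on Riccati theory by Porretta and Zuazua \cite{PZ}, Tr\'elat, Zhang and Zuazua \cite{TZZ}, and Breiten and Pfeiffer \cite{BP}. For controllable finite-dimensional systems, Tr\'elat and Zuazua \cite{TZ} give an elementary proof using the stable and unstable subspaces of the Hamiltonian matrix, and Fliess, Lobry and Tr\'elat \cite{FLT} give one using flatness and the Smith normal form. These two proofs rely on finite dimension, whereas $H$ is in general infinite-dimensional. The necessity of stabilizability and detectability was studied by Guglielmi and Li, and Theorem \ref{Th:hyp}(ii) is an analogue of \cite[Theorem 3.8]{GL}.

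Our ingredients are classical. Lemma \ref{lem:key} is the pointwise form of the energy and duality computations of \cite{PZ,HLZ}. The monotonicity of the product of state and adjoint state appears already in the work of Rockafellar \cite{R}. Indefinite Lyapunov functions, alone or in pairs, are a standard way to detect dichotomies; see Coppel \cite{Co} and Muldowney \cite{M}. The step that we have not seen elsewhere is the choice of the pair \eqref{eq:FG}, whose sum is the energy and whose members are each bounded above by the datum prescribed at one end of the interval.

\subsection{Organization of the paper}
Section \ref{sec:2} contains the two optimality systems and the basic lemma. Theorem \ref{Th:exp} is proved in Section \ref{sec:3}, and Theorem \ref{Th:int} is deduced from it in Section \ref{sec:4}. The last two sections concern the hypotheses: Section \ref{sec:5} gives the counterexample, and Section \ref{sec:6} contains the proof of Theorem \ref{Th:hyp}(ii) and some comments.

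\section{Preliminary results}\label{sec:2}

We regard $A$ as a bounded multiplication operator on $H$, and define the bounded operators $\cB:\R^m\to H$ and $\cC:H\to\R^n$ by $\cB u=B(\cdot)u$ and $\cC v=\E[Cv]$. Their adjoints are $\cB^*v=\E[B^*v]$ and $\cC^*\xi=C^*(\cdot)\xi$. Then \eqref{eq:state} is the ordinary differential equation $x'+Ax=\cB u$ in $H$.

\subsection{Time-dependent optimal control}
The functional $J^T$ is continuous and strongly convex, so it has a unique minimizer, which is its only critical point. For a control $u$ with state $x$, let $\varphi$ solve $-\varphi'+A^*\varphi=\cC^*(\cC x-z)$, $\varphi(T)=\varphi_T$. If $h'+Ah=\cB w$ and $h(0)=0$, then $(h,\varphi)'=w\cdot\cB^*\varphi-\cC h\cdot(\cC x-z)$. Therefore
\begin{align*}
dJ^T(u)w=\int_0^T\big(u\cdot w+(\cC x-z)\cdot\cC h\big)dt+(h(T),\varphi_T)=\int_0^T(u+\cB^*\varphi)\cdot w\,dt.
\end{align*}
It follows that $(u^T,x^T,\varphi^T)$ is the unique solution of
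\begin{align}\label{eq:OST}
\begin{cases}
x'+Ax=\cB u,\qquad -\varphi'+A^*\varphi=\cC^*(\cC x-z),\qquad u=-\cB^*\varphi,\\
x(0)=x_0,\qquad\varphi(T)=\varphi_T.
\end{cases}
\end{align}
In particular, $x^T,\varphi^T\in C^1([0,T];H)$. So far Assumptions \ref{A1} and \ref{A2} have not been used. They enter through the following lemma.

\begin{lemma}\label{lem:key}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $N=\max\{2c,\ \|P\|\|\cB\|^2/\alpha,\ \|Q\|\|\cC\|^2/\alpha\}$. For $y,\psi\in H$, set
\begin{gather*}
a=Ay+\cB\cB^*\psi,\qquad b=A^*\psi-\cC^*\cC y,\\
p=(y,Py),\qquad q=(\psi,Q\psi),\qquad D=|\cC y|^2+|\cB^*\psi|^2.
\end{gather*}
Then
\begin{align}\label{eq:key}
2(a,Py)\geq\alpha p-ND,\qquad 2(b,Q\psi)\geq\alpha q-ND,\qquad (a,\psi)-(b,y)=D.
\end{align}
\end{lemma}

\begin{proof}
Assumption \ref{A1} and Young's inequality for the inner product $(\cdot,P\,\cdot)$ give, respectively,
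\begin{align*}
2(Ay,Py)\geq2\alpha p-2c|\cC y|^2,\qquad 2(\cB\cB^*\psi,Py)\geq-\alpha p-\alpha^{-1}\|P\|\|\cB\|^2|\cB^*\psi|^2.
\end{align*}
Adding them proves the first inequality. The second follows in the same way from Assumption \ref{A2}. The identity holds because $(Ay,\psi)=(A^*\psi,y)$.
\end{proof}

\subsection{Stationary optimal control}

\begin{lemma}\label{lem:stat}
Under Assumptions \ref{A1} and \ref{A2}, the Lagrange system
\begin{align}\label{eq:OSs}
Ax^s=\cB u^s,\qquad A^*\varphi^s=\cC^*(\cC x^s-z),\qquad u^s=-\cB^*\varphi^s
\end{align}
has a unique solution, and $(u^s,x^s)$ is the unique minimizer of \eqref{eq:Js}.
\end{lemma}

\begin{proof}
In the notation of Lemma \ref{lem:key}, the operator $S(y,\psi)=(b,a)$ is bounded and self-adjoint on $H\times H$. By \eqref{eq:key},
\begin{align*}
\frac\alpha2\big(\|y\|^2+\|\psi\|^2\big)\leq\frac\alpha2(p+q)\leq(a,Py+N\psi)+(b,Q\psi-Ny),
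\end{align*}
so $S$ is bounded below, by the Cauchy--Schwarz inequality. Its range is then closed, with orthogonal complement $\ker S=\{0\}$. Hence $S$ is bijective. This solves \eqref{eq:OSs}, which after eliminating $u^s$ reads $S(x^s,\varphi^s)=(-\cC^*z,0)$.

If $Ax=\cB u$, then \eqref{eq:OSs} gives $(\cC x^s-z)\cdot\cC(x-x^s)=(\varphi^s,A(x-x^s))=-u^s\cdot(u-u^s)$. Expanding the squares, we find
\begin{align*}
J^s(u,x)-J^s(u^s,x^s)=\frac12|u-u^s|^2+\frac12|\cC(x-x^s)|^2\geq0.
\end{align*}
Equality forces $u=u^s$ and $\cC(x-x^s)=0$. Then $A(x-x^s)=0$, and Assumption \ref{A1} gives $x=x^s$.
\end{proof}

\section{Exponential turnpike property}\label{sec:3}

\begin{proof}[{\bf Proof of Theorem \ref{Th:exp}}]
We apply Lemma \ref{lem:key} to $y=x^T(t)-x^s$ and $\psi=\varphi^T(t)-\varphi^s$, and put $r=(y,\psi)$. Subtracting \eqref{eq:OSs} from \eqref{eq:OST} gives $y'=-a$ and $\psi'=b$. Thus \eqref{eq:key} says that
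\begin{align}\label{eq:pqr}
p'\leq-\alpha p+ND,\qquad q'\geq\alpha q-ND,\qquad r'=-D.
\end{align}
We split the energy as $p+q=F+G$, where
\begin{align}\label{eq:FG}
F=2p-q+3Nr,\qquad G=2q-p-3Nr.
\end{align}
When \eqref{eq:pqr} is inserted in $F'$ and $G'$, the terms containing $D$ cancel:
\begin{align*}
F'\leq-2\alpha p-\alpha q\leq-2\alpha p,\qquad G'\geq2\alpha q+\alpha p\geq2\alpha q.
\end{align*}
Since $P,Q\geq I$, we have $3N|r|\leq3N\sqrt{pq}\leq q+\frac94N^2p$, and likewise with $p$ and $q$ exchanged. Hence
\begin{align}\label{eq:upper}
F\leq Mp,\qquad G\leq Mq,\qquad\text{where }M=2+\tfrac94N^2.
\end{align}
With $\delta=\alpha/M$, it follows that $F'\leq-2\delta F$ and $G'\geq2\delta G$. So $e^{2\delta t}F$ is nonincreasing and $e^{-2\delta t}G$ is nondecreasing, whatever the signs of $F$ and $G$. Using \eqref{eq:upper} once more,
\begin{align*}
p(t)+q(t)=F(t)+G(t)&\leq e^{-2\delta t}F(0)+e^{-2\delta(T-t)}G(T)\\
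&\leq M\Big(e^{-2\delta t}p(0)+e^{-2\delta(T-t)}q(T)\Big).
\end{align*}
Here $p(0)\leq\|P\|\|x_0-x^s\|^2$ and $q(T)\leq\|Q\|\|\varphi_T-\varphi^s\|^2$. Since $u^T-u^s=-\cB^*\psi$, the left-hand side of \eqref{eq:exp} is at most $(2+\|\cB\|)\sqrt{p+q}$. This proves \eqref{eq:exp} with $K=(2+\|\cB\|)\sqrt{M\max\{\|P\|,\|Q\|\}}$.
\end{proof}

\begin{remark}
The functions $f=p+Nr$ and $g=q-Nr$ are already monotone and add up to $p+q$. However, $f$ is not bounded above by a multiple of $p$, nor $g$ by a multiple of $q$. Passing to $F=2f-g$ and $G=2g-f$ preserves the sum and the monotonicity, and supplies the negative terms that absorb $r$ in \eqref{eq:upper}.
\end{remark}

\section{Integral turnpike property}\label{sec:4}

\begin{proof}[{\bf Proof of Theorem \ref{Th:int}}]
By the triangle inequality and \eqref{eq:exp}, the quantity to be estimated is at most
\[
\frac1T\int_0^T\Big(\|x^T(t)-x^s\|+|u^T(t)-u^s|\Big)dt\leq\frac{K}{\delta T}\Big(\|x_0-x^s\|+\|\varphi_T-\varphi^s\|\Big).\qedhere
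\]
\end{proof}

\section{A counterexample}\label{sec:5}

A feedback that depends on $\omega$, placed inside the expectation, can detect a mode that the cost does not see. This is the mechanism of the following example.

\begin{proof}[{\bf Proof of Theorem \ref{Th:hyp}(i)}]
Let $\Omega=\{1,2\}$ with the uniform probability, let $B=C=I$ on $\R^2$, and let
\begin{align*}
A(1)=A(2)=\begin{pmatrix}-1&0\\0&9\end{pmatrix},\qquad K_C(1)=\begin{pmatrix}4&0\\0&0\end{pmatrix},\qquad K_C(2)=\begin{pmatrix}0&4\\4&0\end{pmatrix},\qquad K_B=K_C.
\end{align*}
Write $v(1)=(v_1,v_2)$ and $v(2)=(v_3,v_4)$, so that $\E[K_Cv]=2(v_1+v_4,\,v_3)$. As $K_C$ is symmetric, $(K_C\E[K_Cv],v)=|\E[K_Cv]|^2$. Consequently
\begin{align*}
(Av+K_C\E[K_Cv],v)-\|v\|^2&=-v_1^2+4v_2^2-v_3^2+4v_4^2+4(v_1+v_4)^2+4v_3^2\\
&=v_1^2+4v_2^2+3v_3^2+2(v_1+2v_4)^2\geq0.
\end{align*}
Thus \eqref{eq:HC} holds with $\alpha_C=1$, and \eqref{eq:HB} is the same inequality.

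Take $z=0$, $\varphi_T=0$, $x_0(1)=(1,0)$ and $x_0(2)=(-1,0)$. The control $u=0$ produces the state $e^tx_0$, whose expectation is zero. Its cost vanishes, so it is optimal. Since $A$ is invertible, the only stationary minimizer is $(u^s,x^s)=(0,0)$. Therefore
\begin{align*}
\|x^T(T/2)-x^s\|=e^{T/2},\qquad\left\|\frac1T\int_0^Tx^T(t)\,dt-x^s\right\|=\frac{e^T-1}{T},
\end{align*}
and both quantities tend to infinity with $T$.
\end{proof}

In this example $\E[Cx_0]=0$ while $\E[K_CCx_0]=(2,-2)$, so \eqref{eq:tacit} indeed fails.

\section{Further commentaries and an open problem}\label{sec:6}

We end by relating Assumptions \ref{A1} and \ref{A2} to the classical notions and to the hypotheses of \cite{HLZ}.

\medbreak

$\bullet$ The link with feedback stabilization is given by Lyapunov's standard construction.

\begin{lemma}\label{lem:feedback}
Assumption \ref{A1} holds if and only if there is a linear map $L:\R^n\to H$ such that $\|e^{-t(A+L\cC)}\|$ decays exponentially as $t\to\infty$. The same is true for Assumption \ref{A2}, with $A^*+L\cB^*$ and $L:\R^m\to H$.
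\end{lemma}

\begin{proof}
Write $\Lambda=A+L\cC$. Under Assumption \ref{A1}, the choice $L=cP^{-1}\cC^*$ gives $(\Lambda v,Pv)\geq\alpha(v,Pv)$, and hence $\|e^{-t\Lambda}\|\leq\|P\|^{1/2}e^{-\alpha t}$. Conversely, if $\|e^{-t\Lambda}\|$ decays exponentially, put
\begin{align*}
P=2\|\Lambda\|\int_0^\infty e^{-t\Lambda^*}e^{-t\Lambda}\,dt.
\end{align*}
Then $P\geq I$, because $\|e^{-t\Lambda}v\|\geq e^{-t\|\Lambda\|}\|v\|$. Integrating the derivative of $\|e^{-t\Lambda}v\|^2$ gives $(\Lambda v,Pv)=\|\Lambda\|\|v\|^2$. By Young's inequality, for $c$ large enough,
\begin{align*}
(Av,Pv)=\|\Lambda\|\|v\|^2-(L\cC v,Pv)\geq\frac{\|\Lambda\|}{2\|P\|}(v,Pv)-c|\cC v|^2.
\end{align*}
The proof for Assumption \ref{A2} is identical.
\end{proof}

\medbreak

$\bullet$ We now show that our assumptions are necessary when \eqref{eq:HC} holds. We use the Hautus test \cite[Chapter 3]{TSH} in the following form. Let $A_0\in\R^{d\times d}$ and $C_0\in\R^{k\times d}$, and suppose that $C_0v\neq0$ for every complex eigenvector $v$ of $A_0$ whose eigenvalue has nonpositive real part. Then there is $L\in\R^{d\times k}$ such that all eigenvalues of $A_0+LC_0$ have positive real part.

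\begin{proof}[{\bf Proof of Theorem \ref{Th:hyp}(ii)}]
\emph{Step 1: reduction to finite dimension.} For $\xi\in\mathbb Q^n$, let $E_\xi=\{\omega:A(\omega)\xi\cdot\xi<\alpha_C|\xi|^2\}$, and let $\Omega_0$ be the union of these sets. Suppose that $\Omega_0$ contains $n+1$ disjoint sets $S_j$ of positive measure. After shrinking them, we may assume that $S_j\subset E_{\xi_j}$ for some $\xi_j$. Every nontrivial linear combination $v$ of the functions $\xi_j\mathbf 1_{S_j}$ then satisfies $(Av,v)<\alpha_C\|v\|^2$. One of these combinations also satisfies the $n$ linear equations $\E[K_CCv]=0$, which contradicts \eqref{eq:HC}.

Hence $\Omega_0$ is, up to a null set, a union of at most $n$ atoms. The space $H_0$ of elements of $H$ vanishing outside $\Omega_0$ is therefore finite-dimensional and consists of bounded functions. Both $H_0$ and $H_1=H_0^\perp$ are invariant under $A$ and $A^*$. By the definition of $\Omega_0$ and the density of $\mathbb Q^n$, we have $(Av,v)=(A^*v,v)\geq\alpha_C\|v\|^2$ on $H_1$.

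\emph{Step 2: the Hautus conditions.} Taking $x_0=\varphi_T=0$ in \eqref{eq:mid} shows that $x^s=\varphi^s=0$. Let $v$ belong to the complexification of $H_0$, and let $\operatorname{Re}\lambda\leq0$. Define
\begin{align*}
(u,x,\varphi)=\begin{cases}(0,\ e^{-\lambda t}v,\ 0)&\text{in the case }Av=\lambda v,\ \cC v=0,\\
(0,\ 0,\ e^{-\lambda(T-t)}v)&\text{in the case }A^*v=\lambda v,\ \cB^*v=0.\end{cases}
\end{align*}
In each case the real and imaginary parts solve \eqref{eq:OST} with $z=0$ and with bounded data independent of $T$, so they are optimal triples. By \eqref{eq:mid}, $e^{-\lambda T/2}v\to0$, which forces $v=0$.

\emph{Step 3: conclusion.} By Step 2 and the Hautus test, there is $L:\R^n\to H_0$ such that all eigenvalues of the restriction of $A+L\cC$ to $H_0$ have positive real part (take $L=0$ if $H_0=\{0\}$). For $w=w_0+w_1\in H_0\oplus H_1$, the equation $w'+(A+L\cC)w=0$ becomes
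\begin{align*}
w_1'+Aw_1=0,\qquad w_0'+(A+L\cC)w_0=-L\cC w_1.
\end{align*}
Step 1 gives $\|w_1(t)\|\leq e^{-\alpha_Ct}\|w(0)\|$. Variation of constants in the second equation then shows that $\|e^{-t(A+L\cC)}\|$ decays exponentially, and Lemma \ref{lem:feedback} yields Assumption \ref{A1}. The same argument for $A^*$ and $\cB^*$ yields Assumption \ref{A2}.
\end{proof}

\medbreak

$\bullet$ Step 1 uses only \eqref{eq:HC}. If $\mu$ has no atoms, it shows that $\Omega_0$ is a null set, so Assumptions \ref{A1} and \ref{A2} hold with $P=Q=I$. For such measures, Theorems \ref{Th:exp} and \ref{Th:int} give the two main theorems of \cite{HLZ} under the printed hypotheses, without \eqref{eq:tacit}.

\medbreak

$\bullet$ The rate $\delta=4\alpha/(8+9N^2)$ is explicit, but we do not claim that it is sharp. We leave open how closely it can approach the rate given by Riccati theory \cite{TZZ} if one optimizes $P$, $Q$ and the coefficients in \eqref{eq:FG}.

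\end{document}
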